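\documentclass[reprint,amsmath,amssymb,nofootinbib,aps,pra]{revtex4-2}
\usepackage{bm,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle#1|}
\newcommand\av[1]{\left\langle#1\right\rangle}
\newcommand\id{\mathbb{I}}
\newcommand\U{\mathcal{U}}
\DeclareMathOperator\tr{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Optimal worst-case fidelity estimation from random single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many copies of an $n$-qubit state are needed to estimate its fidelity with an arbitrary pure target, to error $\varepsilon$ and with confidence $1-\delta$, when each qubit is measured separately. Seshadri \textit{et al.}\ proved that their minimax method needs $O(d\ln(1/\delta)/\varepsilon^2)$ Pauli measurements, where $d=2^n$, and recent work lowered $d$ to $d^{0.9675}$. We show that $2(13/8)^n\ln(2/\delta)/\varepsilon^2$ random Pauli basis measurements suffice, where $(13/8)^n<d^{0.701}$. With six bases per qubit in place of three, $2(3/2)^n\ln(2/\delta)/\varepsilon^2$ measurements suffice, where $(3/2)^n<d^{0.585}$. The second bound is optimal up to a constant factor among all separable measurement schemes fixed in advance without knowledge of the target. The same lower bound holds for Pauli protocols, even adaptive ones tailored to the target. Finally, we show that $(13/8)^n$ is the exact order of the smallest worst-case variance of classical shadows built on separable measurements.
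\end{abstract}

\maketitle

\section{Introduction}
The quality of a prepared quantum state $\sigma$ is usually reported as its fidelity $\tr(\rho\sigma)$ with a pure target $\rho$. A measurement of the projector $\rho$ would estimate this number at a cost independent of the dimension, but it is typically as hard to implement as the preparation under test. Experiments therefore measure the qubits one by one. We ask what this restriction costs for the least favorable target on $n$ qubits, in terms of the dimension $d=2^n$, the error $\varepsilon$ and the failure probability $\delta$.

Direct fidelity estimation (DFE)~\cite{FL,dSLP} samples Pauli operators and records their eigenvalues, at a worst-case cost linear in $d$. Seshadri, Ringbauer, Spainhour, Monz and Becker~\cite{SRSMB} adapted a method of Juditsky \& Nemirovski~\cite{JN} to obtain a nearly minimax optimal estimator for any measurement scheme. Their guarantee for arbitrary pure targets with Pauli measurements (Theorem~II.2 of Ref.~\cite{SRSMB}) implies that
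\begin{equation}
R\geq 2\Big(\frac{\mathcal N}{d}\Big)^{2}\frac{\ln(2/\delta)}{\varepsilon^2},
\qquad \mathcal N=\sum_{W\neq\id}|\tr(W\rho)|,
\label{eq:source}
\end{equation}
repetitions suffice, where $W$ runs over Pauli operators. The factor $(\mathcal N/d)^2$ is at most $(d+1)(1-1/d)^2$. Fawzi, Oufkir and Salzmann~\cite{FOS} showed that linear growth is unavoidable, up to logarithms, if only the eigenvalue of each Pauli operator is kept.

An experiment that measures every qubit produces $n$ bits per shot, however. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY} recently used all of them to obtain the first sublinear bound for every target, $o(d^{0.9675})\ln(1/\delta)/\varepsilon^2$. They did so by bounding the variance of the classical shadow estimator of Huang, Kueng and Preskill~\cite{HKP}. This is the best worst-case bound that we know of for single-qubit measurements.

Here, we replace $(\mathcal N/d)^2$ in Eq.~\eqref{eq:source} by $(13/8)^n$ for random Pauli bases, and by $(3/2)^n$ for a scheme with six bases per qubit. Neither scheme depends on the target. We prove that no separable scheme fixed in advance without knowledge of the target can improve on the second bound by more than a constant factor. We also determine the best worst-case variance of classical shadows from separable measurements. It has order $(13/8)^n$, so the rate $(3/2)^n$ requires different post-processing, which the minimax method supplies. For Pauli bases alone we do not find the optimal rate: we place it between $(3/2)^n$ and $(13/8)^n$.

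Section~\ref{sec:risk} recalls the minimax method, and section~\ref{sec:toy} treats one qubit. The upper and lower bounds on sample complexity are stated in sections~\ref{sec:schemes} and~\ref{sec:lower}. Section~\ref{sec:comparison} compares them with DFE, classical shadows and state certification. The longer proofs are in the appendices.

\section{Minimax method with single-qubit measurements}

\subsection{Risk of the minimax method\label{sec:risk}}
Suppose that a positive operator-valued measure (POVM) $\{E_1,\dots,E_N\}$ is measured on each of $R$ independent copies of $\sigma$. We write $p_\chi(k)=\tr(E_k\chi)$ and take $\delta\in(0,1/4)$ throughout. For a Hermitian observable $O$, the \emph{risk} of the minimax method is
\begin{align}
\varepsilon_*=\max_{\chi_1,\chi_2}\ &\tfrac12\tr\big(O(\chi_1-\chi_2)\big)\nonumber\\
\text{s.t.}\ &\Big(\sum_k\sqrt{p_{\chi_1}(k)\,p_{\chi_2}(k)}\Big)^{R}\geq\frac\delta2,
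\label{eq:risk}
\end{align}
where $\chi_1,\chi_2$ are density matrices. Fidelity estimation is the case $O=\rho$.

We use the following result of Refs.~\cite{JN,SRSMB} (see Sec.~II and Appendix~A of Ref.~\cite{SRSMB}). For every $\varepsilon>\varepsilon_*$, a convex program yields an estimator, affine in the observed frequencies, that lies within $\varepsilon$ of $\tr(O\sigma)$ with probability at least $1-\delta$ for every $\sigma$.\footnote{To keep probabilities positive, Ref.~\cite{SRSMB} replaces $p_\chi(k)$ by $(p_\chi(k)+\epsilon_\circ/N)/(1+\epsilon_\circ)$, which can be realized by occasionally substituting a uniformly random outcome. The effects in our schemes have equal traces, so this is the Born distribution of $(\chi+\epsilon_\circ\id/d)/(1+\epsilon_\circ)$. The risk therefore grows by at most a factor $1+\epsilon_\circ$. The gap $\varepsilon-\varepsilon_*$ absorbs this factor and the tolerance of the solver.}

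We call a real function $f$ of the outcome \emph{unbiased} for $O$ if $\sum_kf(k)E_k=O$. Such functions bound the risk even when they depend on the unknown state.

\begin{proposition}\label{prop:risk}
Let $V>0$. Suppose that for every state $\sigma$ there is a function $f_\sigma$, unbiased for $O$, with $\sum_kp_\sigma(k)f_\sigma(k)^2\leq V$. Then $\varepsilon_*<\varepsilon$ whenever $R\geq2V\ln(2/\delta)/\varepsilon^2$.
\end{proposition}
\begin{proof}
Let $\chi_1,\chi_2$ be feasible in Eq.~\eqref{eq:risk}, with distributions $p,q$. Take $f=f_\sigma$ for $\sigma=(\chi_1+\chi_2)/2$. By the Cauchy--Schwarz inequality and $(\sqrt p+\sqrt q)^2\leq4p_\sigma$,
\begin{align*}
\big[\tr O(\chi_1-\chi_2)\big]^2
&=\Big[\sum f\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\Big]^2\\
&\leq4V\cdot2\Big(1-\sum\sqrt{pq}\Big).
\end{align*}
Hence $\varepsilon_*^2\leq2V\big(1-(\delta/2)^{1/R}\big)<2V\ln(2/\delta)/R$.
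\end{proof}

The functions $f_\sigma$ enter only the analysis. The minimax estimator is computed from $O$, the POVM, $R$ and $\delta$.

\subsection{Toy problem: one qubit\label{sec:toy}}
Let $\bm P=(X,Y,Z)$, and let $e_1,e_2,e_3$ be the coordinate vectors of $\mathbb R^3$. We consider two sets of directions,
\begin{align*}
\U_3&=\{\pm e_1,\pm e_2,\pm e_3\},\\
\U_6&=\{(\pm e_i\pm e_j)/\sqrt2:\ i<j\}.
\end{align*}
The first describes the three Pauli bases. The second has twelve elements and describes the eigenbases of the six observables $X\pm Y$, $X\pm Z$ and $Y\pm Z$.

Let $\U$ be either set. Measuring in a uniformly random basis realizes the POVM $E_u=(\id+u\cdot\bm P)/|\U|$, $u\in\U$. A state with Bloch vector $a$ gives outcome $u$ with probability $(1+a\cdot u)/|\U|$. We write $\av{\cdot}$ for the uniform average over $\U$. Odd moments vanish, and $\av{u_iu_j}=\delta_{ij}/3$.

Let $O=o_0\id+o\cdot\bm P$ with $o_0$ and $o$ real, so that $\tr O^2=2(o_0^2+|o|^2)$. A function $f$ is unbiased for $O$ exactly when $\av f=o_0$ and $\av{fu}=o$. The classical shadow~\cite{HKP} uses the snapshot
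\begin{equation*}
S_u=\tfrac12(\id+3u\cdot\bm P)
\end{equation*}
and the unbiased function $\tr(OS_u)=o_0+3o\cdot u$. Its second moment is
\begin{align}
\av{(1+a\cdot u)\tr(OS_u)^2}&=o_0^2+3|o|^2+2o_0\,a\cdot o\nonumber\\
&\leq\big(1+\tfrac1{\sqrt2}\big)\tr O^2,
\label{eq:plain}
\end{align}
because $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$ has largest eigenvalue $2+\sqrt2$. Equality is attained for a unit vector $a$ and a suitable $O\neq0$ with $o$ parallel to $a$.

An overcomplete POVM admits other unbiased reconstructions, and it is well known that the best one depends on the state~\cite{DP,Zhu}. We use
\begin{equation*}
S^a_u=S_u-\tfrac12\big[3(a\cdot u)u-a\big]\cdot\bm P.
\end{equation*}
Then $\tr(OS^a_u)=o_0+3o\cdot u-g(u)$, where
\begin{equation}
g(u)=3(a\cdot u)(o\cdot u)-a\cdot o.
\label{eq:g}
\end{equation}
The function $g$ is even and $\av g=0$, so $\tr(OS^a_u)$ is still unbiased. Put $t=a\cdot o$. Discarding odd terms, we find
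\begin{align}
&\av{(1+a\cdot u)\tr(OS^a_u)^2}\nonumber\\
&\quad=\av{(o_0-g)^2}+3|o|^2+2\av{(g+t)(o_0-g)}\nonumber\\
&\quad=o_0^2+3|o|^2+2o_0t-\av{g^2}.
\label{eq:corrected}
\end{align}

The saving $\av{g^2}$ involves fourth moments, and these distinguish the two sets. For $\U_6$ we have $\av{u_i^4}=1/6$ and $\av{u_i^2u_j^2}=1/12$ for $i\neq j$, while monomials containing an odd power average to zero. Therefore
\begin{equation*}
\av{(a\cdot u)^2(o\cdot u)^2}=\frac{t^2}6+\frac1{12}\sum_{i\neq j}a_i^2o_j^2\geq\frac{t^2}6,
\end{equation*}
and $\av{g^2}\geq9t^2/6-t^2=t^2/2$. Since $2o_0t-t^2/2\leq2o_0^2$, Eq.~\eqref{eq:corrected} gives
\begin{equation}
\av{(1+a\cdot u)\tr(OS^a_u)^2}\leq\tfrac32\tr O^2\qquad\text{for }\U_6.
\label{eq:six}
\end{equation}

\subsection{Randomized single-qubit measurement schemes\label{sec:schemes}}
On $n$ qubits we apply the same measurement to every qubit.

\begin{tcolorbox}[colback=white,title={Box II.1: Single-Qubit Measurement Scheme}]
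\begin{enumerate}
\item For each qubit independently, draw one of the bases of $\U$ uniformly at random and measure in it.
\item Record the full outcome $\bm u=(u_1,\dots,u_n)\in\U^n$.
\item After $R$ such shots, evaluate the minimax estimator for the POVM $E_{\bm u}=E_{u_1}\otimes\dots\otimes E_{u_n}$.
\end{enumerate}
\end{tcolorbox}

Our main result bounds the sample complexity of this scheme.

\begin{theorem}\label{thm:main}
Let $\rho$ be any pure $n$-qubit target state, and let $\varepsilon>0$. The scheme in Box~II.1 has risk $\varepsilon_*<\varepsilon$ at confidence level $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] The Pauli bases $\U_3$ are used, and
\begin{equation*}
R\geq2\Big(\frac{13}8\Big)^{n}\frac{\ln(2/\delta)}{\varepsilon^2}.
\end{equation*}
\item[(b)] The six bases $\U_6$ are used, and
\begin{equation*}
R\geq2\Big(\frac32\Big)^{n}\frac{\ln(2/\delta)}{\varepsilon^2}.
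\end{equation*}
\end{enumerate}
Part (b) holds for any Hermitian $O\neq0$ in place of $\rho$ if the bound on $R$ is multiplied by $\tr O^2$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:risk}, it suffices to bound a second moment. For (a), the bound is Theorem~\ref{thm:shadow}(a), proved in Appendix~\ref{app:shadow}. For (b), see Appendix~\ref{app:upper}.
\end{proof}

The two parts rest on different ideas. For (b), we use the correction of section~\ref{sec:toy} on each qubit, with $a$ equal to its Bloch vector conditioned on the preceding outcomes. For (a), we exploit the rank of $\rho$ to write the second moment as the expectation of a positive operator in a product of three $n$-qubit states.

The target is needed only after the data have been taken. By a union bound, one data set serves $M$ targets if $\delta$ is replaced by $\delta/M$.

\subsection{The best possible sample complexity\label{sec:lower}}
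A POVM is \emph{separable} if each effect is a sum of tensor products of positive semidefinite single-qubit operators. We consider POVMs with finitely many outcomes. Single-qubit measurements in arbitrary bases are separable, even if later bases depend on earlier outcomes from the same copy.

By a \emph{Pauli protocol} we mean one that processes the copies in turn and measures each qubit once, in the $X$, $Y$ or $Z$ basis. The bases and the order of the qubits may depend on the target, on random coins and on all earlier outcomes.

\begin{theorem}\label{thm:lower}
Let $\varepsilon\in(0,1/4)$. Suppose that a protocol uses $R$ copies and, for every pure target $\rho$ and every state $\sigma$, returns $\tr(\rho\sigma)$ to within $\varepsilon$ with probability at least $1-\delta$. Assume that either
\begin{enumerate}
\item[(a)] it is a Pauli protocol, or
\item[(b)] it measures a separable POVM on each copy, and these POVMs are chosen in advance, possibly at random, independently of the target.
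\end{enumerate}
Then, whatever the post-processing,
\begin{equation*}
R\geq\Big(\frac32\Big)^{n}\frac{\ln(1/(4\delta))}{32\,\varepsilon^2}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The six-basis scheme belongs to class (b). For $\varepsilon<1/4$ and $\delta\leq1/8$, the optimal worst-case sample complexity in that class is therefore
\begin{equation*}
\Theta\big((3/2)^n\ln(1/\delta)/\varepsilon^2\big),
\end{equation*}
with absolute constants and no additional factor depending on $n$.

\section{Comparison with other methods\label{sec:comparison}}
Table~\ref{tab:comparison} collects the worst-case bounds discussed below.

\begin{table}[ht]
\begin{tabular}{lll}
\toprule
Measurements & Source & Factor\\
\midrule
Pauli eigenvalues & Ref.~\cite{SRSMB} & $d$\\
Pauli bases & Ref.~\cite{HKP} & $d$\\
Pauli bases & Ref.~\cite{ADLY} & $d^{0.9675}$\\
Pauli bases & Theorem~\ref{thm:main}(a) & $(13/8)^n\approx d^{0.7004}$\\
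Six bases & Theorem~\ref{thm:main}(b) & $(3/2)^n\approx d^{0.5850}$\\
\midrule
Lower bound & Theorem~\ref{thm:lower} & $(3/2)^n$\\
\bottomrule
\end{tabular}
\caption{The factor multiplying $\ln(1/\delta)/\varepsilon^2$ in bounds on the worst-case sample complexity, up to constants. The lower bound applies to every scheme listed.}
\label{tab:comparison}
\end{table}

\subsection{Direct fidelity estimation}
DFE and the Pauli scheme of Ref.~\cite{SRSMB} reduce each shot to one sign. By Ref.~\cite{FOS}, no such scheme can match the scaling of Theorem~\ref{thm:main}. The gain is substantial at moderate sizes. For $n=20$, the worst-case bound on $(\mathcal N/d)^2$ is about $1.0\times10^6$, whereas $(13/8)^n\approx1.6\times10^4$ and $(3/2)^n\approx3.3\times10^3$.

For special targets such as stabilizer states, $\mathcal N/d$ is bounded and Eq.~\eqref{eq:source} remains the better guarantee. Both bounds are known before the experiment, so one can choose the scheme with the smaller one.

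\subsection{Classical shadows}
A classical shadow assigns to each outcome a Hermitian snapshot whose mean is the measured state. The snapshots do not depend on the target. For Box~II.1 the standard choice is $S_{\bm u}=S_{u_1}\otimes\dots\otimes S_{u_n}$. The next result determines its worst-case performance and shows that no other choice is substantially better.

\begin{theorem}\label{thm:shadow}
(a) For $\U_3$ and for $\U_6$, every pure state $\rho$ and every state $\sigma$ on $n$ qubits satisfy
\begin{equation*}
\sum_{\bm u}\tr(E_{\bm u}\sigma)\tr(\rho S_{\bm u})^2\leq\Big(\frac{13}8\Big)^n.
\end{equation*}
(b) Let $\{E_k\}$ be any separable POVM, and let $T_k$ be Hermitian matrices with $\sum_k\tr(E_k\chi)T_k=\chi$ for all states $\chi$. Then there are pure states $\rho,\sigma$ with
\begin{equation*}
\sum_k\tr(E_k\sigma)\tr(\rho T_k)^2\geq\frac14\Big(\frac{13}8\Big)^n.
\end{equation*}
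\end{theorem}
\begin{proof}
See Appendix~\ref{app:shadow}.
\end{proof}

The variance differs from the second moment by at most one. Thus $\log_2(13/8)$ is the exact exponent of the worst-case variance of the fidelity estimator studied in Ref.~\cite{ADLY}. The proof of Theorem~\ref{thm:main}(b) avoids the obstruction in (b) because its snapshots depend on $\sigma$, which Proposition~\ref{prop:risk} allows. Minimax optimization of the post-processing for a given observable has also been studied in Refs.~\cite{CMD,CL}.

Ref.~\cite{ADLY} further bounds the second moment by $o(d^{0.9675})\tr O^2$ for positive semidefinite $O$. The following sharp bound lowers this factor to less than $d^{0.772}$ and does not require positivity.

\begin{proposition}\label{prop:frob}
For $\U_3$ and for $\U_6$, every Hermitian $O$ and every state $\sigma$ satisfy
\begin{equation*}
\sum_{\bm u}\tr(E_{\bm u}\sigma)\tr(OS_{\bm u})^2\leq\big(1+\tfrac1{\sqrt2}\big)^n\tr O^2.
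\end{equation*}
Equality holds for some $O\neq0$ and some $\sigma$.
\end{proposition}
\begin{proof}
See the end of Appendix~\ref{app:upper}.
\end{proof}

\subsection{State certification}
Certification only asks whether the fidelity is very close to one or noticeably smaller. With single-qubit measurements and polynomially many copies, this is possible for almost all targets~\cite{HPS}. Gupta, He and O'Donnell~\cite{GHO} extended this to all targets using adaptive, target-dependent bases, and proved an exponential lower bound for non-adaptive measurements. Their protocol does not estimate intermediate fidelities to arbitrary accuracy. Theorem~\ref{thm:lower}(a) concerns the harder task of estimation, and shows that adaptivity cannot remove its exponential cost when only Pauli bases are available.

\section{Concluding remarks and future research}
With six fixed bases per qubit, the minimax method attains the optimal worst-case sample complexity among separable schemes chosen in advance without knowledge of the target. With Pauli bases, it needs at most $O(d^{0.701}\ln(1/\delta)/\varepsilon^2)$ shots.

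Three questions remain open. The first is whether Pauli bases also achieve $(3/2)^n$. Our proof of Theorem~\ref{thm:main}(b) does not extend to them, since the correction in Eq.~\eqref{eq:g} vanishes on $\U_3$ when $a$ and $o$ both point along $(1,1,1)$. The second is how much can be gained from general single-qubit bases that depend on the target or on earlier copies, a case not covered by Theorem~\ref{thm:lower}. The third concerns computation. Our bounds count copies only, and the convex program defining the minimax estimator has exponential size. Faster constructions for structured targets would make the six-basis scheme usable on larger systems.

\begin{thebibliography}{99}
\bibitem{FL} S.~T. Flammia and Y.-K. Liu, Phys. Rev. Lett. \textbf{106}, 230501 (2011).
\bibitem{dSLP} M.~P. da Silva, O. Landon-Cardinal, and D. Poulin, Phys. Rev. Lett. \textbf{107}, 210404 (2011).
\bibitem{SRSMB} A. Seshadri, M. Ringbauer, J. Spainhour, T. Monz, and S. Becker, \textit{Theory of versatile fidelity estimation with confidence}, arXiv:2112.07947.
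\bibitem{JN} A.~B. Juditsky and A.~S. Nemirovski, Ann. Statist. \textbf{37}, 2278 (2009).
\bibitem{FOS} O. Fawzi, A. Oufkir, and R. Salzmann, \textit{Optimal fidelity estimation from binary measurements for discrete and continuous variable systems}, arXiv:2409.04189.
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, \textit{Sublinear copies suffice for fidelity estimation with Pauli measurements}, arXiv:2609.35547 (version dated November 5, 2026).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{DP} G.~M. D'Ariano and P. Perinotti, Phys. Rev. Lett. \textbf{98}, 020403 (2007).
\bibitem{Zhu} H. Zhu, Phys. Rev. A \textbf{90}, 012115 (2014).
\bibitem{CMD} A. Caprotti, J. Morris, and B. Daki\'c, \textit{Post-processing optimization and optimal bounds for non-adaptive shadow tomography}, arXiv:2601.16266.
\bibitem{CL} H. Cha and J. Lee, \textit{Spectral minimax direct fidelity estimation for generic target states}, arXiv:2605.01438.
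\bibitem{HPS} H.-Y. Huang, J. Preskill, and M. Soleimanifar, \textit{Certifying almost all quantum states with few single-qubit measurements}, arXiv:2404.07281.
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, \textit{Few single-qubit measurements suffice to certify any quantum state}, arXiv:2506.11355.
\bibitem{ZCH} H. Zhu, L. Chen, and M. Hayashi, New J. Phys. \textbf{12}, 083002 (2010).
\bibitem{HM} A.~W. Harrow and A. Montanaro, J. ACM \textbf{60}, 3 (2013).
\bibitem{EW} T. Eggeling and R.~F. Werner, Phys. Rev. A \textbf{63}, 042111 (2001).
\bibitem{LW} C. Lancien and A. Winter, Commun. Math. Phys. \textbf{323}, 555 (2013).
\bibitem{Tsy} A.~B. Tsybakov, \textit{Introduction to Nonparametric Estimation} (Springer, 2009), Chap.~2.
\end{thebibliography}

\appendix

\section{Minimax Method: Sample Complexity\label{app:upper}}
We show that the one-qubit bounds of section~\ref{sec:toy} extend to $n$ qubits, for arbitrary entangled states and observables.

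\begin{lemma}\label{lem:tensor}
Suppose that for each Bloch vector $a$ there are Hermitian $2\times2$ matrices $T^a_u$, $u\in\U$, such that
\begin{align*}
\sum_u\tr(OT^a_u)E_u&=O,\\
\av{(1+a\cdot u)\tr(OT^a_u)^2}&\leq c\tr O^2
\end{align*}
for all Hermitian $2\times2$ matrices $O$. Then, for every Hermitian $O$ and every state $\sigma$ on $n$ qubits, there is a function $f$ that is unbiased for $O$ and satisfies
\begin{equation*}
\sum_{\bm u}\tr(E_{\bm u}\sigma)f(\bm u)^2\leq c^n\tr O^2.
\end{equation*}
If $T^a_u=S_u$ for all $a$, one can take $f(\bm u)=\tr(OS_{\bm u})$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=0$, the observable is a number and we take $f=O$.

For $n\geq1$, let $a$ be the Bloch vector of the first qubit of $\sigma$, and put $p_u=(1+a\cdot u)/|\U|$. Define states $\sigma_u$ of the other qubits by $p_u\sigma_u=\tr_1[(E_u\otimes\id)\sigma]$, with $\sigma_u$ arbitrary if $p_u=0$.

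Expand $O=\sum_jO_j\otimes B_j$, where the $B_j$ form a Hilbert--Schmidt orthonormal basis of Hermitian operators on the last $n-1$ qubits. Each $O_j$ is Hermitian. Set $Q_u=\sum_j\tr(O_jT^a_u)B_j$. The two hypotheses, applied to each $O_j$, give
\begin{align}
\sum_uE_u\otimes Q_u&=O,\label{eq:step1}\\
\sum_up_u\tr Q_u^2&\leq c\sum_j\tr O_j^2=c\tr O^2.\label{eq:step2}
\end{align}

Let $f_u$ be the function provided by the induction hypothesis for $Q_u$ and $\sigma_u$, and define $f(u,\bm u')=f_u(\bm u')$. By Eq.~\eqref{eq:step1}, $f$ is unbiased for $O$. Its second moment is
\begin{equation*}
\sum_up_u\sum_{\bm u'}\tr(E_{\bm u'}\sigma_u)f_u(\bm u')^2\leq c^{n-1}\sum_up_u\tr Q_u^2,
\end{equation*}
which is at most $c^n\tr O^2$ by Eq.~\eqref{eq:step2}. If $T^a_u=S_u$, then inductively $f(u,\bm u')=\tr(Q_uS_{\bm u'})=\tr[O(S_u\otimes S_{\bm u'})]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
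By Eq.~\eqref{eq:six}, Lemma~\ref{lem:tensor} applies to $\U_6$ with $T^a_u=S^a_u$ and $c=3/2$. Now use Proposition~\ref{prop:risk} with $V=(3/2)^n\tr O^2$. A pure target has $\tr\rho^2=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frob}]
By Eq.~\eqref{eq:plain}, Lemma~\ref{lem:tensor} applies with $T^a_u=S_u$ and $c=1+1/\sqrt2$. Both sides of the resulting inequality factorize for product $O$ and $\sigma$. Tensor powers of an equality case of Eq.~\eqref{eq:plain} therefore give equality.
\end{proof}

\section{Classical Shadows: Worst-Case Variance\label{app:shadow}}

\subsection{Upper bound}
For $n$-qubit operators $A,B,C$, define
\begin{equation*}
\mathcal V_n(A,B,C)=\sum_{\bm u}\tr(AE_{\bm u})\tr(BS_{\bm u}CS_{\bm u}).
\end{equation*}
Since $\rho$ has rank one, the second moment in Theorem~\ref{thm:shadow}(a) equals $\mathcal V_n(\sigma,\rho,\rho)$.

First let $A,B,C$ be one-qubit states with Bloch vectors $a,b,c$. The Pauli algebra gives
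\begin{align*}
8\tr(BS_uCS_u)={}&10+6u\cdot(b+c)\\
&+18(u\cdot b)(u\cdot c)-8\,b\cdot c.
\end{align*}
Multiplying by $1+a\cdot u$ and averaging over either set $\U$, we obtain
\begin{equation}
\mathcal V_1(A,B,C)=\tfrac14(5+a\cdot b+a\cdot c-b\cdot c).
\label{eq:V1}
\end{equation}

On three qubits, let $\Gamma_x=X_1X_2+X_1X_3+X_2X_3$, and define $\Gamma_y,\Gamma_z$ in the same way. Put
\begin{equation*}
K=\tfrac14(5\,\id-\Gamma_x-\Gamma_y-\Gamma_z).
\end{equation*}
The spin flip $\widetilde A=Y^{\otimes n}A^{\mathsf T}Y^{\otimes n}$ maps states to states and reverses the Bloch vector of each tensor factor. Equation~\eqref{eq:V1} thus implies
\begin{equation}
\mathcal V_n(A,B,C)=\tr\big[K^{\otimes n}(\widetilde A\otimes B\otimes C)\big],
\label{eq:VK}
\end{equation}
where the $i$th factor $K$ acts on the $i$th qubits of the three registers. Indeed, both sides are trilinear, and they agree on products of one-qubit states, which span all operators.

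We will need the joint spectrum of $\Gamma_x+\Gamma_y$ and $\Gamma_z$. On $\ket{000}$ and $\ket{111}$ these operators equal $0$ and $3$. On the span of the basis vectors of Hamming weight one, and likewise of weight two, $\Gamma_z=-\id$. There $\Gamma_x+\Gamma_y$ is the $3\times3$ matrix with zero diagonal and all other entries equal to $2$. The joint eigenvalues are therefore
\begin{equation}
(0,3),\qquad(4,-1),\qquad(-2,-1).
\label{eq:spectrum}
\end{equation}
The corresponding eigenvalues of $K$ are $1/2$, $1/2$ and $2$, so $K\geq0$.

For a fully separable operator, the largest expectation in a product state is known to be multiplicative under tensor products~\cite{ZCH,HM}. We follow the conditioning argument behind that fact, but at each step we first enlarge $K$ to a separable operator chosen according to the current marginals. Its building blocks are averages of three coplanar states at mutual angles of $120^\circ$, a configuration familiar from the work of Eggeling \& Werner~\cite{EW}.

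\begin{lemma}\label{lem:sep}
For any one-qubit states $\alpha_1,\alpha_2,\alpha_3$ there is a finite sum $K'=\sum_mM_{m1}\otimes M_{m2}\otimes M_{m3}$, with all $M_{mj}\geq0$, such that $K'\geq K$ and
\begin{equation*}
\tr[K'(\alpha_1\otimes\alpha_2\otimes\alpha_3)]\leq13/8.
\end{equation*}
\end{lemma}
\begin{proof}
Let $r_1,r_2,r_3$ be the Bloch vectors. The operator $K$ commutes with $U^{\otimes3}$ for every one-qubit unitary $U$. We may therefore rotate so that the $z$ axis is orthogonal to $r_1-r_2$ and $r_1-r_3$. Then $r_j=(s_j,z)$, with $s_j\in\mathbb R^2$, $|s_j|\leq1$ and a common last coordinate $z$.

Consider the positive product operators
\begin{equation*}
\bigotimes_{j=1}^3(\id+\cos\theta_j\,X+\sin\theta_j\,Y),\qquad\theta_j=\theta\pm\frac{2\pi j}3.
\end{equation*}
Average them over $\theta\in\{0,\pi/2,\pi,3\pi/2\}$ and over the common sign. Terms of odd degree cancel under $\theta\mapsto\theta+\pi$. For $i\neq j$, both $\cos\theta_i\cos\theta_j$ and $\sin\theta_i\sin\theta_j$ average to $-1/4$, and $\cos\theta_i\sin\theta_j$ averages to zero. Hence
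\begin{equation*}
\Sigma_{xy}=\id-\tfrac14(\Gamma_x+\Gamma_y)
\end{equation*}
is a sum of positive product operators. The same holds for the analogous operators $\Sigma_{xz}$ and $\Sigma_{yz}$. Define
\begin{align*}
K'&=\tfrac29\Sigma_{xy}+\tfrac59\Sigma_{xz}+\tfrac59\Sigma_{yz}\\
&=\tfrac43\id-\tfrac7{36}(\Gamma_x+\Gamma_y)-\tfrac5{18}\Gamma_z.
\end{align*}
Then
\begin{equation*}
K'-K=\tfrac1{36}\big[3\,\id+2(\Gamma_x+\Gamma_y)-\Gamma_z\big].
\end{equation*}
By Eq.~\eqref{eq:spectrum}, its eigenvalues are $0$, $1/3$ and $0$, so $K'\geq K$.

In the state $\alpha_1\otimes\alpha_2\otimes\alpha_3$, the expectation of $\Gamma_z$ is $3z^2\geq0$. That of $\Gamma_x+\Gamma_y$ is
\begin{equation*}
\sum_{i<j}s_i\cdot s_j=\frac12\Big|\sum_js_j\Big|^2-\frac12\sum_j|s_j|^2\geq-\frac32.
\end{equation*}
The expectation of $K'$ is thus at most $4/3+7/24=13/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}(a)]
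By Eq.~\eqref{eq:VK}, it suffices to prove that
\begin{equation}
\tr\big[K^{\otimes n}(A_1\otimes A_2\otimes A_3)\big]\leq\Big(\frac{13}8\Big)^n\prod_{j=1}^3\tr A_j
\label{eq:mult}
\end{equation}
for all positive semidefinite $n$-qubit operators $A_j$. This is trivial for $n=0$.

For $n\geq1$, we may assume that each $A_j$ has unit trace. Let $\alpha_j$ be its marginal on the first qubit, and take $K'$ from Lemma~\ref{lem:sep}. Since $K'\geq K\geq0$, we have $K^{\otimes n}\leq K'\otimes K^{\otimes(n-1)}$. The operators $A_{mj}=\tr_1[(M_{mj}\otimes\id)A_j]$ are positive semidefinite and have trace $\tr(M_{mj}\alpha_j)$. By induction, the left side of Eq.~\eqref{eq:mult} is at most
\begin{align*}
&\sum_m\tr\big[K^{\otimes(n-1)}(A_{m1}\otimes A_{m2}\otimes A_{m3})\big]\\
&\qquad\leq\Big(\frac{13}8\Big)^{n-1}\sum_m\prod_j\tr(M_{mj}\alpha_j).
\end{align*}
The last sum equals $\tr[K'(\alpha_1\otimes\alpha_2\otimes\alpha_3)]\leq13/8$.
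\end{proof}

\subsection{Lower bound}
Spectral decomposition of the tensor factors refines any separable POVM into one with effects
\begin{equation}
E_k=w_k\bigotimes_{i=1}^n(\id+u_{ki}\cdot\bm P),\qquad|u_{ki}|=1,\quad w_k>0.
\label{eq:refined}
\end{equation}
Taking the trace of $\sum_kE_k=\id$ shows that $\sum_kw_k=1$.

\begin{proof}[Proof of Theorem~\ref{thm:shadow}(b)]
We may assume Eq.~\eqref{eq:refined}, giving each refined outcome the snapshot of its parent.

Choose unit vectors $b,c$ with $b\cdot c=-1/2$, and let $a=b+c$, which is also a unit vector. For the corresponding pure states $A,B,C$, Eq.~\eqref{eq:V1} has the value $13/8$. For each of the $n$ qubits, rotate this triple by an independent uniformly random rotation. Let $\sigma$, $\ket\beta\bra\beta$ and $\ket\gamma\bra\gamma$ be the tensor products of the rotated copies of $A$, $B$ and $C$, respectively. On families of Hermitian matrices, define the positive semidefinite form
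\begin{equation*}
(T,T')=\mathbb E\sum_k\tr(E_k\sigma)\bra\gamma T_k\ket\beta\bra\beta T'_k\ket\gamma,
\end{equation*}
where $\mathbb E$ averages over the rotations. We compare $T$ with the family $S_k=\bigotimes_iS_{u_{ki}}$, where $S_u=(\id+3u\cdot\bm P)/2$ for any unit vector $u$.

For one randomly rotated triple, put $G_u=\mathbb E[(1+a\cdot u)BS_uC]$. Rotational covariance gives $G_u=x\id+y\,u\cdot\bm P$ with constants $x,y$. Thus $\tr(S_uG_u)=x+3y$ for every unit vector $u$. Averaging this identity over $u\in\U_3$ and using Eq.~\eqref{eq:V1} yields $x+3y=13/8$. By independence of the rotations,
\begin{equation*}
(S,S)=\sum_kw_k\prod_i\tr(S_{u_{ki}}G_{u_{ki}})=(13/8)^n.
\end{equation*}

Let $\mathcal L$ be the linear map that multiplies $\id$ by $x$ and each of $X,Y,Z$ by $y$. Then $w_k\bigotimes_iG_{u_{ki}}=\mathcal L^{\otimes n}(E_k)$. The hypothesis on $T$ is equivalent to $\sum_kE_k\otimes T_k=d^{-1}\sum_WW\otimes W$, with the sum over all $4^n$ Pauli operators. Consequently,
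\begin{align*}
(T,S)&=\sum_k\tr\big[T_k\mathcal L^{\otimes n}(E_k)\big]\\
&=\frac1d\sum_W\tr\big[W\mathcal L^{\otimes n}(W)\big]=(x+3y)^n.
\end{align*}
The Cauchy--Schwarz inequality now gives $(T,T)\geq(13/8)^n$. Fix rotations for which
\begin{equation*}
\sum_k\tr(E_k\sigma)\,|\bra\beta T_k\ket\gamma|^2\geq(13/8)^n.
\end{equation*}

For $m=0,1,2,3$, let $\rho_m$ be the projector onto the nonzero vector $\xi_m=\ket\gamma+\mathrm i^m\ket\beta$. Polarization gives
\begin{equation*}
\bra\beta T_k\ket\gamma=\frac14\sum_m\mathrm i^m\|\xi_m\|^2\tr(\rho_mT_k),
\end{equation*}
and $\frac14\sum_m\|\xi_m\|^2=2$. By the triangle inequality in $L^2(p_\sigma)$, one of the four functions $k\mapsto\tr(\rho_mT_k)$ has norm at least $\frac12(13/8)^{n/2}$.
\end{proof}

\section{Lower Bounds on Sample Complexity\label{app:lower}}
We use the standard two-point method~\cite{Tsy}. Local measurements are known to be insensitive to correlations involving many parties (see, for example, Ref.~\cite{LW}). Our two states differ only in such a correlation, and they share a maximally mixed component that keeps every outcome probability from being too small.

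\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_1,\dots,v_n$ be unit vectors, to be chosen below. Let $\ket\phi$ and $\ket{\phi'}$ be product states with Bloch vectors $v_i$ and $-v_i$, respectively. The target $\rho$ is the projector onto $(\ket\phi+\ket{\phi'})/\sqrt2$. For $\eta\in(\varepsilon,1/4]$, put
\begin{gather*}
\Pi=\ket\phi\bra\phi+\ket{\phi'}\bra{\phi'},\qquad\Delta=\ket\phi\bra{\phi'}+\ket{\phi'}\bra\phi,\\
\sigma_\pm=\frac{\id}{2d}+\frac\Pi4\pm\eta\Delta.
\end{gather*}
Since $\Pi\pm\Delta\geq0$, both $\sigma_\pm$ are states and satisfy $\sigma_\pm\geq\id/(2d)$. Their fidelities with $\rho$ differ by $2\eta>2\varepsilon$.

The protocol therefore distinguishes $\sigma_+$ from $\sigma_-$ with both error probabilities at most $\delta$. Let $D$ be the relative entropy between the distributions of its full record, including its random choices, under $\sigma_+$ and $\sigma_-$. By the Bretagnolle--Huber inequality~\cite{Tsy}, the two error probabilities sum to at least $e^{-D}/2$. Hence
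\begin{equation}
D\geq\ln(1/(4\delta)).
\label{eq:BH}
\end{equation}

Refining a POVM cannot decrease relative entropy, so consider one copy measured with effects as in Eq.~\eqref{eq:refined}. We have $\tr(E_k\sigma_-)\geq w_k/2$. The matrix element of $\id+u\cdot\bm P$ between the states with Bloch vectors $v$ and $-v$ has modulus $\sqrt{1-(u\cdot v)^2}$, so
\begin{equation*}
|\tr(E_k\Delta)|\leq2w_k\prod_i\sqrt{1-(u_{ki}\cdot v_i)^2}.
\end{equation*}
Relative entropy is bounded by the $\chi^2$ divergence. This copy therefore contributes at most
\begin{equation}
\sum_k\frac{[2\eta\tr(E_k\Delta)]^2}{\tr(E_k\sigma_-)}\leq32\eta^2\sum_kw_k\prod_i\big[1-(u_{ki}\cdot v_i)^2\big].
\label{eq:chi}
\end{equation}

In case (a), take $v_i=(1,1,1)/\sqrt3$ for all $i$. Conditioned on the coins and on the outcomes from earlier copies, the measurement of the next copy has the form of Eq.~\eqref{eq:refined} with every $u_{ki}\in\U_3$. Each factor in the product in Eq.~\eqref{eq:chi} then equals $2/3$. The chain rule for relative entropy gives
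\begin{equation}
D\leq32R\eta^2(2/3)^n.
\label{eq:total}
\end{equation}

In case (b), $D$ is at most the sum of the right side of Eq.~\eqref{eq:chi} over the $R$ copies, averaged over the random choice of POVMs. That choice does not depend on the $v_i$. Draw the $v_i$ independently and uniformly from $\{e_1,e_2,e_3\}$. For every unit vector $u$, the mean of $1-(u\cdot v_i)^2$ is $2/3$. Equation~\eqref{eq:total} thus holds on average, and hence for at least one choice of the $v_i$.

In both cases, combining Eqs.~\eqref{eq:BH} and~\eqref{eq:total} and letting $\eta$ decrease to $\varepsilon$ proves the theorem.
\end{proof}

\end{document}
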